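\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\E}{\mathbf{E}}
\newcommand{\eps}{\epsilon}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{lemmaA}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\begin{document}

\begin{center}
{\Large Exact Conditions for Threshold Policies in a Dual Market\\[3pt] with Dependent Multiplicative Demand}

\bigskip
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
A firm with one pool of inventory sets prices over a finite horizon in an on-site market and in a long-distance market whose orders are filled a period later. Revenues are strictly concave, shortages are backlogged, and the multiplicative demand noises $\eps_s,\eps_\ell$ are positive, bounded and atomless. For independent noises, Chen, Fleischhacker and Katehakis state that each market is open exactly when inventory exceeds a threshold. We allow any dependence between the two noises and determine when this structure holds for all price levels and all data of later periods. For the on-site market it does if and only if $\E[\eps_s\mid\eps_\ell=x]/x$ is nonincreasing. Their marginal value formula for the threshold is valid, in the same sense, if and only if $\E[\eps_s\mid\eps_\ell]=1$. For the long-distance market their statement is false, even with linear demand and independent uniform noise, and we replace it by a necessary and sufficient condition. With independent noises and nonzero piecewise linear inventory cost, the opening marginal revenues guarantee a long-distance threshold exactly when the long-distance one exceeds the on-site one by at least the unit holding cost. In general, the inventory levels in an interval at which the long-distance market is closed can form any closed set.
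\end{abstract}

\section{Introduction}\label{S_Intro}

This paper studies when a firm that serves two markets from the same stock should offer its product in each of them. Customers in the on-site market ($i=s$), such as a store, are served at once. Customers in the long-distance market ($i=\ell$), such as a website, accept a delay of one period. Deliveries to the firm are fixed in advance. In each period the firm chooses, through its prices, a mean demand $d_i\ge0$ for each market, and the realized demand is $\eps_id_i$. A market with $d_i=0$ is closed.

The model is due to Chen, Fleischhacker and Katehakis \cite{CFK}. Their main result, Theorem~2 of \cite{CFK}, assumes that $\eps_s$ and $\eps_\ell$ are independent and makes three assertions:
\begin{itemize}
\item[(a)] the on-site market is open exactly when inventory exceeds a threshold;
\item[(b)] at that threshold, the marginal value of inventory equals the marginal revenue $r_s$ of the first on-site sale;
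\item[(c)] the long-distance market also has a threshold.
\end{itemize}
Independence is a strong requirement for two outlets of the same product. The authors state (a) and (b) for perfect negative correlation as well, and leave general dependence for future research.

For each assertion we find the exact condition under which it holds whatever the price levels and the data of later periods. We assume strictly concave revenues and positive, bounded, atomless noises, whose joint law is otherwise arbitrary.

Assertion (a) holds if and only if $\E[\eps_s\mid\eps_\ell=x]/x$ is nonincreasing (Theorem~\ref{T_onsite}). This covers every decreasing regression of $\eps_s$ on $\eps_\ell$. It also covers standard forms of positive dependence, such as a common multiplicative shock whose logarithm has a log-concave density.

Assertion (b) holds if and only if $\E[\eps_s\mid\eps_\ell]=1$ (Theorem~\ref{T_rule}). We prove the corresponding equivalence for any number of markets, under an atomlessness condition on their combined demand.

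Assertion (c) is false as stated (Example~\ref{Ex}). It holds if and only if the ratio condition is satisfied with the markets interchanged and the on-site revenue is sufficiently concave relative to the inventory cost (Theorem~\ref{T_long}). The piecewise linear cost of \cite{CFK} never meets the second requirement, unless it is zero. For that cost, and under the ratio condition, the threshold is restored by the inequality $r_\ell\ge r_s+c_h$, where $r_\ell$ is the marginal revenue of the first long-distance sale and $c_h$ is the unit holding cost. No weaker condition on $(r_s,r_\ell)$ suffices (Theorem~\ref{T_margin}). Without restrictions, no finite number of thresholds describes the optimal policy (Theorem~\ref{T_any}).

Section~\ref{S_Lit} discusses earlier work and Section~\ref{S_Model} sets out the model. Section~\ref{S_Structure} states the results, and Section~\ref{S_Disc} summarizes them and their limits. The proofs are in the Appendix.

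\section{Literature Review}\label{S_Lit}

Periodic review pricing with backlogging in a single market was analyzed by Federgruen and Heching \cite{FH} and by Chen and Simchi-Levi \cite{CSL}. The dual market model of \cite{CFK} is the work closest to ours. Its authors observed that multiplicative noise can make the optimal mean demands non-monotone in inventory, and they approached the thresholds through one-period benchmark problems. We also use benchmarks, but ours shut one market instead of removing its noise. The Jensen comparison in our Theorem~\ref{T_rule} and Proposition~\ref{P_band} is adapted from the proof of their Proposition~1.

Sourcing from suppliers with random yields is a closely related problem \cite{AA,FY}. For two suppliers, Chen, Feng and Seshadri \cite{CFS} show that each supplier receives no order above a reorder point and a positive order at almost every level below it. Feng and Shanthikumar \cite{FS} extend this \emph{almost threshold} structure to supply functions that are stochastically linear in midpoint, under further conditions. Federgruen, Feng and Shanthikumar \cite{FFS} strengthen that result. Feng, Jia and Shanthikumar \cite{FJS} characterize optimal policies for dependent supplies, under conditions that give the problem a concave transformation. To our knowledge, these papers do not give a necessary and sufficient condition on the joint law for a threshold. The delayed market also has no counterpart in them, and our counterexamples show that even the almost threshold structure fails for it.

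The ratio $\E[\eps_2\mid\eps_1=x]/x$ is not new. Dong, Geng, Xiao and Yang \cite{DGXY} use its monotonicity in a study of supplier selection under correlated yields. The covariance inequality in our proof of Theorem~\ref{T_margin}(ii) is of the same kind as their Lemma~A.1. Conditions under which a small dependent risk is worth adding to an existing one go back at least to Hildreth and Tesfatsion \cite{HT} and Wright \cite{W}, and single crossing arguments are classical \cite{K}. What we add is that monotonicity of the ratio is exactly the condition for the decision to open the on-site market to be monotone in inventory, when the other market is re-optimized at every level.

\section{The Basic Model}\label{S_Model}

In period $t=1,\dots,T$ the firm starts with inventory $I$, receives $q_t\ge0$ units, and chooses $d_s,d_\ell\in[0,\bar d_t]$, where $0<\bar d_t<\infty$. Market $i$ has demand $\eps_{i,t}d_i$ and expected revenue $R_{i,t}(d_i)$. Unmet demand is backlogged. As in \cite{CFK}, only market $s$ is served in period $T$.

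The inventory cost $H_t$ is charged after on-site demand is subtracted and before long-distance demand is. We allow any convex $H_t$ with slopes in $[-c_p,c_h]$, where $c_p,c_h\ge0$. The cost used in \cite{CFK} is
\begin{equation}\label{H0}
H_0(x)=c_h\max\{x,0\}+c_p\max\{-x,0\}.
\end{equation}
With discount factor $\alpha\in(0,1]$ and $V_{T+1}(I)=c_e\min\{I,0\}$, the optimal profit satisfies
\begin{align*}
V_t(I)=\max_{d_s,d_\ell}\Big\{&R_{s,t}(d_s)+R_{\ell,t}(d_\ell)-\E H_t(I+q_t-\eps_{s,t}d_s)\\
&+\alpha\E V_{t+1}(I+q_t-\eps_{s,t}d_s-\eps_{\ell,t}d_\ell)\Big\}.
\end{align*}
Write $r_{i,t}=R_{i,t}'(0)$. An \emph{instance} is a choice of all the data that satisfies the following.

\begin{assumption}\label{A}
For all $i$ and $t$:
\begin{enumerate}
\item The noise $\eps_{i,t}$ is positive, bounded and atomless, with mean one. The noise vectors of different periods are independent.
\item $R_{i,t}$ is twice differentiable, with $R_{i,t}(0)=0$, $R_{i,t}'>0$ and $R_{i,t}''<0$.
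\item $r_{i,t}>\max\{c_h,c_p\}$ and $r_{i,T}<c_p+c_e$.
\end{enumerate}
\end{assumption}

Part 3 is Assumption~1 of \cite{CFK}. Our sufficiency proofs use neither it nor the sign of $R'_{i,t}$. We impose both so that the counterexamples respect them.

From now on we fix a period $t<T$ and drop its index. Put $y=I+q_t$, $W=\alpha V_{t+1}$ and $V(y)=V_t(y-q_t)$. Then $V(y)$ is the maximum of
\[
J(y,d_s,d_\ell)=R_s(d_s)+R_\ell(d_\ell)-\E H(y-\eps_sd_s)+\E W(y-\eps_sd_s-\eps_\ell d_\ell).
\]
The symbols $H'$, $W'$ and $V'$ denote \emph{left} derivatives. The maximizer, which is unique by Lemma~\ref{L_basic} below, is $(d_s^*(y),d_\ell^*(y))$.

Market $i$ has a \emph{threshold} if there is $y_i^*\in[-\infty,\infty]$ such that $d_i^*(y)>0$ if and only if $y>y_i^*$. It has a \emph{reversal} if there are $y<y'$ such that it is open on a neighborhood of $y$ and closed on a neighborhood of $y'$. A reversal excludes a threshold, even one that is allowed to fail on a null set.

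The \emph{profile} of a period consists of $c_h$, $c_p$, $H$, $\bar d$, the joint law of the noises, and the revenue functions up to linear terms. Adding a linear term to $R_i$ shifts the price curve of market $i$ by a constant. A profile therefore leaves open the price levels and the data of the other periods. We say that a profile \emph{admits} an outcome if the outcome occurs in the first period of some two-period instance whose first period has that profile.

\section{Structure of Optimal Policies}\label{S_Structure}

In \S\ref{SS_basic} we reduce the opening decision to a scalar test. We apply the test to the on-site market in \S\ref{SS_onsite} and \S\ref{SS_rule}, and to the long-distance market in \S\ref{SS_long}.

\subsection{Concavity and a Test for Closing a Market}\label{SS_basic}

Consider the two single-market benchmarks
\[
b_s(y)=\arg\max_d J(y,d,0),\qquad b_\ell(y)=\arg\max_d J(y,0,d).
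\]

\begin{lemma}\label{L_basic}
Each $V_t$ is concave and Lipschitz. The maximizers $(d_s^*,d_\ell^*)$, $b_s$ and $b_\ell$ are unique and continuous in $y$.
\end{lemma}

For $\{i,j\}=\{s,\ell\}$ define
\[
\Psi_i(y)=\E\big[\eps_iW'(y-\eps_jb_j(y))\big],\qquad \Phi_s=\Psi_s-H',\qquad \Phi_\ell=\Psi_\ell .
\]
Thus $\Phi_i(y)$ is the opportunity cost of the first unit sold in market $i$ when the other market is run optimally on its own.

\begin{lemma}\label{L_test}
Market $i$ is closed at $y$ if and only if $\Phi_i(y)\ge r_i$.
\end{lemma}

The next lemma shows that a single later period can produce a wide range of continuation values. It lets us carry out every necessity proof inside the model.

\begin{lemma}\label{L_real}
Let $v$ be smooth on a compact interval $K$, with $v'<0$ and $v>\max\{c_h,c_p\}$. Let $T=2$ and $\alpha=1$. There are a value of $c_e$ and data for period $2$, with cost $H_0$ and uniform noise, that satisfy Assumption~\ref{A} and give $W'=v$ on $K$.
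\end{lemma}

\subsection{The On-Site Market under Dependent Demand}\label{SS_onsite}

For $\{i,j\}=\{s,\ell\}$, consider the condition
\begin{equation}
x\longmapsto \frac{\E[\eps_i\mid\eps_j=x]}{x}\quad\text{is nonincreasing on a set containing $\eps_j$ almost surely.}\tag{D$_i$}
\end{equation}
For a smooth regression this says that the elasticity of $\E[\eps_i\mid\eps_j=x]$ in $x$ is at most one. The condition enters through the following lemma.

\begin{lemma}\label{L_cross}
Let $\{i,j\}=\{s,\ell\}$.
\begin{itemize}
\item[(i)] Suppose that $(\mathrm D_i)$ holds. Let $g:\mathbb R\to\mathbb R$ be nonincreasing, let $y<y'$ and $d,d'\ge0$, and put $\Delta=g(y-\eps_jd)-g(y'-\eps_jd')$. If $\E[\eps_j\Delta]\ge0$, then $\E[\eps_i\Delta]\ge0$.
\item[(ii)] Suppose that $(\mathrm D_i)$ fails. Then there are $y<y'$, $d,d'\in(0,\bar d)$ and a smooth $\varphi:\mathbb R\to\mathbb R$ with $\varphi'<0$ such that
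\begin{gather*}
\E[\eps_j\varphi(y-\eps_jd)]=\E[\eps_j\varphi(y'-\eps_jd')]=0,\\
\E[\eps_i\varphi(y-\eps_jd)]<\E[\eps_i\varphi(y'-\eps_jd')].
\end{gather*}
\end{itemize}
\end{lemma}

\begin{theorem}\label{T_onsite}
The following statements hold.
\begin{itemize}
\item[(i)] Under $(\mathrm D_s)$, the function $\Phi_s$ is nonincreasing and the on-site market has the threshold $y_s^*=\sup\{y:\Phi_s(y)\ge r_s\}$.
\item[(ii)] For $i=s,\ell$, every profile that violates $(\mathrm D_i)$ admits a reversal in market $i$.
\end{itemize}
Hence the on-site market has a threshold in every instance with a given profile if and only if $(\mathrm D_s)$ holds.
\end{theorem}

\begin{proposition}\label{P_ex}
The following statements hold.
\begin{itemize}
\item[(i)] If $\E[\eps_s\mid\eps_\ell=x]$ is nonincreasing, then $(\mathrm D_s)$ holds.
\item[(ii)] If $\E[\eps_s\mid\eps_\ell]=1+\gamma(\eps_\ell-1)$, then $(\mathrm D_s)$ holds if and only if $\gamma\le1$.
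\item[(iii)] Let $\eps_i=Z\eta_i$, where $Z,\eta_s,\eta_\ell$ are positive and independent and $\log Z$ has a log-concave density. Then $(\mathrm D_s)$ and $(\mathrm D_\ell)$ hold.
\end{itemize}
\end{proposition}

Part (i) contains independence and perfect negative correlation, the two cases for which \cite{CFK} states a threshold. Part (ii) settles perfect positive correlation: the threshold is guaranteed exactly when the on-site noise has no larger variance than the long-distance noise. Part (iii) describes a common swing in the popularity of the product. It places no shape restriction on the market-specific factors.

\subsection{The Marginal Value Rule for Any Number of Markets}\label{SS_rule}

In this subsection the firm may serve finitely many further markets before period $T$. Each has its own revenue function and noise, subject to Assumption~\ref{A}. Each is either on-site, so that its demand enters both $H$ and $W$, or long-distance, so that its demand enters $W$ only. Let $\eps_{-s}$ be the vector of all noises other than $\eps_s$.

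\begin{theorem}\label{T_rule}
Suppose that every nonzero nonnegative linear combination of the coordinates of $\eps_{-s}$ is atomless, as is automatic with two markets.
\begin{itemize}
\item[(i)] If $\E[\eps_s\mid\eps_{-s}]=1$ almost surely, then market $s$ is open at $y$ if and only if $V'(y)<r_s$. In particular it has a threshold, and $r_s$ is a supergradient of $V$ at $y_s^*$ when $y_s^*$ is finite.
\item[(ii)] Otherwise, the profile admits a level $y$ at which either market $s$ is closed and $V'(y)<r_s$, or market $s$ is open and $V'(y)>r_s$.
\end{itemize}
\end{theorem}

By concavity, either outcome in (ii) excludes a threshold at which $r_s$ is a supergradient of $V$. Under perfect negative correlation, therefore, the threshold stated in Theorem~6 of \cite{CFK} exists, but the formula $V'(y_s^*)=r_s$ given there can fail. The threshold should be computed from $\Phi_s$.

\subsection{The Long-Distance Market}\label{SS_long}

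We return to two markets. The next example satisfies all the hypotheses of Theorem~2 of \cite{CFK}. It is verified by hand in the Appendix.

\begin{example}\label{Ex}
Let $T=2$, $\alpha=1$, $c_h=2$, $c_p=5$, $c_e=8$, $q_1=0$ and $q_2=0.75$. In both periods let $H=H_0$, $\bar d=9$,
\[
R_s(d)=(10-d/2)d,\qquad R_\ell(d)=(5.55-d/4)d,
\]
and let all noises be independent and uniform on $(0,2)$. In period $1$ the long-distance market is open at $I=0$ and closed at $I=0.21$.
\end{example}

\begin{remark}
The proof of Lemma~3(i) in \cite{CFK} drops the curvature of the inventory cost because $H_0''=0$ almost everywhere. However, if $\eps_s$ has a density $f$, the second derivative of $\E H_0(y-\eps_sd)$ in $y$ is $(c_h+c_p)f(y/d)/d$. This term matters most when stock is small. The firm then keeps $y/d_s$ near a critical fractile $z$ of $\eps_s$. If $z<1$, an extra unit of stock raises expected on-site demand by more than one unit. Less is carried forward on average, and a long-distance sale becomes more costly.
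\end{remark}

Let $\bar\eps$ be the essential supremum of $\eps_s$, and define
\[
a_x(d)=R_s'(d)+\E\big[\eps_sH'(x+(\bar\eps-\eps_s)d)\big].
\]
This is the current marginal profit of on-site demand when the stock left after the largest possible on-site demand is $x$. The condition that excludes the effect just described is
\begin{equation}
a_x\ \text{is nonincreasing on $[0,\bar d]$ for every $x\in\mathbb R$.}\tag{C}
\end{equation}
It depends only on the profile.

\begin{lemma}\label{L_up}
Fix all the data of period $1$, including the revenue functions. Suppose that $a_x(d)=r_\ell<a_x(d')$ for some $x$ and some $0\le d<d'\le\bar d$. Then a second period can be chosen so that the long-distance market has a reversal in period $1$.
\end{lemma}

\begin{theorem}\label{T_long}
If $(\mathrm D_\ell)$ and $(\mathrm C)$ hold, then $\Phi_\ell$ is nonincreasing and the long-distance market has a threshold. Every profile that violates either condition admits a reversal in that market.
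\end{theorem}

\begin{remark}\label{R_add}
The sufficiency proofs use only that $W$ is concave and Lipschitz. They therefore apply to demands $\eps_id_i+\omega_i$, where $(\omega_s,\omega_\ell)$ is integrable and independent of all other noises, and ``closed'' still means $d_i=0$. One takes $H(x)=\E H_0(x-\omega_s)$ and $W(x)=\alpha\E V_{t+1}(x-\omega_s-\omega_\ell)$. If $\omega_s$ has a density bounded by $L$, then $H'$ is Lipschitz with constant $(c_h+c_p)L$. Condition (C) then holds whenever $-R_s''\ge(c_h+c_p)L\,(\bar\eps-\E\eps_s^2)$.
\end{remark}

With the cost $H_0$ and no additive noise, a guarantee needs more than the profile. The next theorem gives the best one in terms of the opening marginal revenues.

\begin{theorem}\label{T_margin}
Let $H=H_0$ with $c_h+c_p>0$.
\begin{itemize}
\item[(i)] Condition $(\mathrm C)$ fails. Hence every profile admits a long-distance reversal.
\item[(ii)] If $(\mathrm D_\ell)$ holds and $r_\ell\ge r_s+c_h$, then the long-distance market has a threshold. It is open at $y$ if and only if $W'(y)<r_\ell$.
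\item[(iii)] Fix any noise law satisfying Assumption~\ref{A}, and any $r_s,r_\ell>\max\{c_h,c_p\}$ with $r_\ell<r_s+c_h$. Some two-period instance with this law and these values in period $1$ has a long-distance reversal. If also $r_\ell\ge r_s-c_p$, the two first-period revenue functions may be prescribed in full.
\end{itemize}
\end{theorem}

By (iii), reversals occur even when the two markets have the same revenue function and independent, identically distributed noises. Allowing several thresholds does not help.

\begin{theorem}\label{T_any}
Let $c_h+c_p>0$ and let $F\subseteq[1,2]$ be closed. There is a two-period instance with cost $H_0$ and independent uniform noises such that, in period $1$,
\[
\{y\in[1,2]:d_\ell^*(y)=0\}=F .
\]
\end{theorem}

Under mean independence, this behavior is confined to a band of marginal values.

\begin{proposition}\label{P_band}
If $\E[\eps_\ell\mid\eps_s]=1$, the long-distance market is closed whenever $V'(y)\ge r_\ell+c_p$ and open whenever $V'(y)<r_\ell-c_h$.
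\end{proposition}

\section{Discussion and Conclusion}\label{S_Disc}

Table~\ref{Tab} collects the results for two markets. A retailer can rely on a threshold for its store under a wide range of dependence, although the threshold need not obey the marginal value formula. The delayed market is different. Extra stock can make it optimal to cut the store price so far that long-distance sales should stop.

\begin{table}[ht]
\centering
\caption{Exact conditions for threshold policies under Assumption~\ref{A}}\label{Tab}
\smallskip
\begin{tabular}{|l|l|l|}
\hline
Property & Required in all instances with & Condition\\
\hline
On-site threshold & a given profile & $(\mathrm D_s)$\\
On-site open iff $V'<r_s$ & a given profile & $\E[\eps_s\mid\eps_\ell]=1$\\
Long-distance threshold & a given profile & $(\mathrm D_\ell)$ and (C)\\
Long-distance threshold & $H=H_0\ne0$, $(\mathrm D_\ell)$, given $r_s,r_\ell$ & $r_\ell\ge r_s+c_h$\\
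\hline
\end{tabular}
\end{table}

The necessity statements concern families of instances. A particular instance can have a threshold although the corresponding condition fails, and Lemma~\ref{L_test} decides such cases. With three or more markets we have characterized the marginal value rule, but not the laws that guarantee a threshold without it. Noise with atoms, lost sales and longer delays are not treated here.

\appendix
\section{Appendix: Proofs}

\begin{proof}[Proof of Lemma~\ref{L_basic}]
The function $V_{T+1}$ is concave and Lipschitz. If $V_{t+1}$ is too, then $J$ is continuous, jointly concave, strictly concave in the mean demands, and Lipschitz in $y$ uniformly in the mean demands. Maximizing over a fixed box preserves concavity and the Lipschitz property. The maximizers are unique by strict concavity and continuous by the maximum theorem. The argument is the same for any number of markets.
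\end{proof}

Since $H$ and $W$ may have kinks, we justify the first order conditions. We do so for any number of markets. Let $S$ be the set of on-site markets. For a vector $d$ of mean demands put $D=\sum_j\eps_jd_j$ and $D^S=\sum_{j\in S}\eps_jd_j$. Call $d$ \emph{regular} if each of $D$ and $D^S$ is either identically zero or atomless. With two markets, every $d$ with $d_sd_\ell=0$ is regular. Define
\begin{align*}
G_0&=\E\big[W'(y-D)-H'(y-D^S)\big],\\
G_j&=\E\big[\eps_j\big(W'(y-D)-\mathbf 1_{\{j\in S\}}H'(y-D^S)\big)\big].
\end{align*}

\begin{lemmaA}\label{L_foc}
Let $d$ be regular. For every $\tau\ge0$ and every feasible $\tilde d$,
\begin{equation}\label{tangent}
J(y-\tau,\tilde d)-J(y,d)\le-\tau G_0+\sum_j\big(R_j'(d_j)-G_j\big)(\tilde d_j-d_j).
\end{equation}
The vector $d$ is optimal at $y$ if and only if, for each $j$, we have $R_j'(d_j)\le G_j$ when $d_j<\bar d$ and $R_j'(d_j)\ge G_j$ when $d_j>0$. In that case $V'(y)=G_0$.
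\end{lemmaA}

\begin{proof}
Move along the segment from $(y,d)$ to $(y-\tau,\tilde d)$. If $D$ is atomless, then $W$ is almost surely differentiable at $y-D$, since it has at most countably many kinks. If $D\equiv0$, the argument of $W$ starts at $y$ and cannot increase, so the left derivative applies. The same holds for $H$ and $D^S$. By dominated convergence, the right side of \eqref{tangent} is the one-sided derivative of $J$ at the start of the segment. Concavity gives \eqref{tangent}, and the case $\tau=0$ gives the optimality criterion.

If $d$ is optimal, \eqref{tangent} yields $V(y-\tau)\le V(y)-\tau G_0$. Also $V(y-\tau)\ge J(y-\tau,d)=V(y)-\tau G_0+o(\tau)$. Hence $V'(y)=G_0$.
\end{proof}

The criterion also applies when a coordinate is fixed at zero and its condition is omitted. For two markets put
\[
A_\ell(y,d)=R_\ell'(d),\qquad A_s(y,d)=R_s'(d)+\E[\eps_sH'(y-\eps_sd)].
\]
Then $d=b_j(y)$ if and only if
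\begin{equation}\label{foc}
A_j(y,d)-\E[\eps_jW'(y-\eps_jd)]\quad
\begin{cases}\le0&\text{when }d<\bar d,\\ \ge0&\text{when }d>0.\end{cases}
\end{equation}
Both $A_j$ are bounded, $A_s$ is nondecreasing in $y$, and $a_x(d)=A_s(x+\bar\eps d,d)$. If $H=H_0$ and $\eps_s$ is uniform on $(0,2)$, then
\begin{equation}\label{Aunif}
A_s(y,d)=R_s'(d)-c_p+\frac{c_h+c_p}{4}\Big(\frac yd\Big)^2\qquad(0<y<2d).
\end{equation}

\begin{proof}[Proof of Lemma~\ref{L_test}]
Market $i$ is closed if and only if the regular vector with $d_i=0$ and $d_j=b_j(y)$ is optimal. By \eqref{foc}, this vector meets the condition of Lemma~\ref{L_foc} for $j$. The condition for $i$ is $r_i\le G_i$, and $G_i=\Phi_i(y)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{L_real}]
Choose $q_2\ge0$ with $K+q_2\subset(0,\infty)$, and put $\tilde v(x)=v(x-q_2)$ for $x\in K+q_2$. Let $\beta=c_p+c_e$ and $\kappa=\beta+c_h$. Take the noise uniform on $(0,2)$. With $x$ units on hand and revenue function $R$, the last-period objective is
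\begin{equation}\label{last}
R(d)-\frac{\kappa x^2}{4d}-\beta(d-x)\qquad(0<x<2d).
\end{equation}
Writing $\xi=x/(2d)$, its partial derivatives in $d$ and $x$ are $R'(d)-\beta+\kappa\xi^2$ and $\beta-\kappa\xi$.

Set $\xi(x)=(\beta-\tilde v(x))/\kappa$ and $\hat d(x)=x/(2\xi(x))$. For large $c_e$ we have, on $K+q_2$,
\[
0<\xi<1,\qquad \xi'>0,\qquad \hat d\,'=\frac{\beta-\tilde v+x\tilde v'}{2\kappa\xi^2}>0 .
\]
Define $R'$ on the range of $\hat d$ by $R'(\hat d(x))=\beta-\kappa\xi(x)^2$. This function is smooth and has a negative derivative. Its values lie in $(\max\{c_h,c_p\},\beta)$, because $\beta-\kappa\xi^2>\beta-\kappa\xi=\tilde v$. Extend it, keeping these properties, to $[0,\bar d_2]$ with $\bar d_2>\max\hat d$. Use $R$, with $R(0)=0$, as every revenue function of period $2$. Assumption~\ref{A} holds.

By concavity the stationary point $\hat d(x)$ is optimal, and Lemma~\ref{L_foc} gives $V_2'(x-q_2)=\beta-\kappa\xi(x)=\tilde v(x)$.
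\end{proof}

In the constructions below, only levels $y$ in a bounded interval matter. The optimal decisions there depend on $W'$ only on a compact interval $K$ containing all the inventory levels that can result. We may thus prescribe $W'$ on $K$ freely, subject to the hypotheses of Lemma~\ref{L_real}.

\begin{proof}[Proof of Lemma~\ref{L_cross}]
Write $X=\eps_j$ and $Y=\eps_i$. Let $\mu$ be the law of $X$, and let $m$ be a bounded nonnegative version of $\E[Y\mid X=x]$.

(i) Let $m(x)/x$ be nonincreasing on a set $B\subset(0,\infty)$ of full $\mu$-measure. For $u>0$ put
\[
\rho(u)=\sup\big(\{0\}\cup\{m(x)/x:x\in B,\ x\ge u\}\big).
\]
Then $\rho$ is finite, nonnegative and nonincreasing, and $m(X)=X\rho(X)$ almost surely.

If $d'\le d$, then $\Delta\ge0$ and there is nothing to prove. Otherwise let $z=(y'-y)/(d'-d)>0$. We have $\Delta\ge0$ on $\{X\le z\}$ and $\Delta\le0$ on $\{X\ge z\}$. Hence
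\[
\E[Y\Delta]=\E[\rho(X)X\Delta]\ge\rho(z)\E[X\Delta]\ge0 .
\]

(ii) The functional
\[
Q(w)=\E[Yw(X)]\,\E[X^2w(X)]-\E[XYw(X)]\,\E[Xw(X)]
\]
is continuous on $L^1(\mu)$. We claim that $Q(w)<0$ for some smooth $w:\mathbb R\to(0,\infty)$. If not, then by density $Q(w)\ge0$ for every nonnegative $w\in L^1(\mu)$.

By the Lebesgue--Besicovitch theorem \cite[\S1.7]{EG}, for $\mu$-almost every $x$ the $\mu$-averages of $m$ over $[x-\delta,x+\delta]$ tend to $m(x)$ as $\delta\downarrow0$. Take two such points $0<x<x'$. Let $w$ be the sum of the indicators of their two intervals, each divided by its $\mu$-measure. Letting $\delta\downarrow0$ gives
\begin{align*}
0&\le\big(m(x)+m(x')\big)(x^2+x'^2)-\big(xm(x)+x'm(x')\big)(x+x')\\
&=(x'-x)\big(x'm(x)-xm(x')\big).
\end{align*}
So $(\mathrm D_i)$ holds, a contradiction. This proves the claim.

Take $w$ as in the claim, $y=0$ and any $d\in(0,\bar d)$. Define $\varphi$ by $\varphi'(u)=-w(-u/d)$ and $\E[X\varphi(-Xd)]=0$. The implicit function theorem gives a smooth $\hat d(\cdot)$ near $0$ with
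\[
\hat d(0)=d,\qquad \E[X\varphi(u-X\hat d(u))]=0,\qquad \hat d\,'(0)=\frac{\E[Xw(X)]}{\E[X^2w(X)]}.
\]
The derivative of $\E[Y\varphi(u-X\hat d(u))]$ at $u=0$ is $-Q(w)/\E[X^2w(X)]>0$. Take a small $y'>0$ and $d'=\hat d(y')$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T_onsite}]
(i) Let $y<y'$, $d=b_\ell(y)$, $d'=b_\ell(y')$ and $\Delta=W'(y-\eps_\ell d)-W'(y'-\eps_\ell d')$. If $d'\le d$, then $\Delta\ge0$. If $d'>d$, then $d<\bar d$ and $d'>0$, so \eqref{foc} gives
\[
\E[\eps_\ell\Delta]\ge R_\ell'(d)-R_\ell'(d')\ge0 .
\]
In both cases Lemma~\ref{L_cross}(i) gives $\Psi_s(y)\ge\Psi_s(y')$. Since $H'$ is nondecreasing, $\Phi_s$ is nonincreasing. By Lemma~\ref{L_test}, the market is closed below $y_s^*$ and open above it. It is closed at a finite $y_s^*$ because $d_s^*$ is continuous.

(ii) Take $y,y',d,d',\varphi$ from Lemma~\ref{L_cross}(ii), and fix a revenue function $R_j$ from the profile, with associated function $A_j$. For $\theta,\lambda>0$, let $W'=\lambda+\theta\varphi$ and add $\lambda$ to $R_j'$. The constant $\lambda$ cancels in \eqref{foc}. At mean demand $u$, the expression there is
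\[
A_j(y,u)-\theta\,\E[\eps_j\varphi(y-\eps_ju)].
\]
The first term is bounded. The expectation is strictly increasing in $u$ and vanishes at $u=d$. Hence $b_j(y)\to d$ as $\theta\to\infty$, and likewise $b_j(y')\to d'$. It follows that $(\Psi_i(y')-\Psi_i(y))/\theta$, which does not depend on $\lambda$, has a positive limit.

Fix $\theta$ with $\Psi_i(y')-\Psi_i(y)>c_h+c_p$, and choose the linear term of $R_i$ so that
\[
\Psi_i(y)+c_p<r_i<\Psi_i(y')-c_h .
\]
Here $\Psi_i$ is continuous and $\Psi_i-c_h\le\Phi_i\le\Psi_i+c_p$. By Lemma~\ref{L_test}, market $i$ is open near $y$ and closed near $y'$. Increasing $\lambda$ raises $W'$, $R_j'$ and $R_i'$ by the same constant. For large $\lambda$, Assumption~\ref{A} holds in period $1$ and Lemma~\ref{L_real} supplies period $2$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{P_ex}]
In (i), the ratio is a product of two nonnegative nonincreasing functions. In (ii), it is $\gamma+(1-\gamma)/x$, and $\eps_\ell$ is not constant.

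In (iii), $\E[\eps_s\mid\eps_\ell]/\eps_\ell=\E[\eta_s]\,\E[1/\eta_\ell\mid\eps_\ell]$. Let $f$ be the density of $\log Z$ and $\nu$ the law of $\log\eta_\ell$. Given $\log\eps_\ell=u$, the law of $\log\eta_\ell$ is proportional to $f(u-z)\,\nu(dz)$. Log-concavity gives
\[
f(u-z)f(u'-z')\ge f(u-z')f(u'-z)\qquad(u<u',\ z<z').
\]
These conditional laws therefore increase with $u$ in the likelihood ratio order, and so stochastically. Hence $\E[1/\eta_\ell\mid\eps_\ell=x]$ is nonincreasing, which is $(\mathrm D_s)$. Symmetry gives $(\mathrm D_\ell)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T_rule}]
By hypothesis, every vector with $d_s=0$ is regular.

(i) Let $d$ be optimal at $y$. If $d_s=0$, then $D$ and $D^S$ are functions of $\eps_{-s}$, so $G_s=G_0$. Lemma~\ref{L_foc} gives $V'(y)=G_s\ge r_s$.

If $d_s>0$, let $\tilde d$ be $d$ with coordinate $s$ set to zero. Jensen's inequality, applied to $-H$ and $W$ conditionally on $\eps_{-s}$, gives $J(y-d_s,\tilde d)\ge J(y,d)-R_s(d_s)$. Therefore
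\[
V'(y)\le\frac{V(y)-V(y-d_s)}{d_s}\le\frac{R_s(d_s)}{d_s}<r_s .
\]
The remaining claims follow because $V'$ is nonincreasing and left continuous.

(ii) There is a vector $d$ with $d_s=0$, all other coordinates in $(0,\bar d)$, and $\E[(\eps_s-1)\exp D]\ne0$. Otherwise this analytic function of $(d_j)_{j\ne s}$ would vanish identically. Then $\eps_s-1$ would be orthogonal to all polynomials in the bounded vector $\eps_{-s}$, which forces $\E[\eps_s\mid\eps_{-s}]=1$.

Choose $y$ at which $H$ is differentiable, and let $W'(u)=\lambda+\theta\exp(y-u)$. At $(y,d)$,
\[
G_s-G_0=\theta\,\E[(\eps_s-1)\exp D]-\E[(\eps_s-1)H'(y-D^S)].
\]
Fix $\theta>0$ for which this is nonzero. For $j\ne s$, choose the linear term of $R_j$ so that $R_j'(d_j)=G_j$. Then $d$ is the best vector with market $s$ closed.

If $G_s>G_0$, take $r_s=G_s$. By Lemma~\ref{L_foc}, $d$ is optimal and $V'(y)=G_0<r_s$.

If $G_s<G_0$, take $r_s=G_s+\eta$ with $\eta>0$. Then $d$ is not optimal, so market $s$ is open. By \eqref{tangent}, $V(y)\le J(y,d)+\eta\bar d$. For $\tau>0$, concavity now gives
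\[
V'(y)\ge\frac{V(y+\tau)-V(y)}{\tau}\ge\frac{J(y+\tau,d)-J(y,d)}{\tau}-\frac{\eta\bar d}{\tau}.
\]
The function $J(\cdot,d)$ does not depend on $\eta$ and is differentiable at $y$, with derivative $G_0$. Choosing first $\tau$ and then $\eta$ small, we obtain $V'(y)>r_s$.

In both cases, increasing $\lambda$ raises $W'$ and all marginal revenues by the same constant. For large $\lambda$, Assumption~\ref{A} holds and Lemma~\ref{L_real} applies.
\end{proof}

\begin{proof}[Verification of Example~\ref{Ex}]
Assumption~\ref{A} is immediate. Let $v(x)=W'(x-0.75)$ be the marginal value of $x$ units on hand in period $2$. In \eqref{last} we have $\beta=13$ and $\kappa=15$, and the stationarity condition is $d=15\xi^2-3$. Since $x=2\xi d$,
\[
v(30\xi^3-6\xi)=13-15\xi\qquad(0.45\le\xi\le0.8).
\]
The cubic is increasing and convex on this range, so $v$ is convex on $[0.04,10]$. Taking $\xi=0.5$ gives $v(0.75)=5.5$ and $v'(0.75)=-10/11$. The cubic is below $0.96$ at $\xi=0.51$ and below $0.40$ at $\xi=0.475$. Hence $v(0.96)<5.35$ and $v(0.40)<5.875$.

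At $y=0$ we have $A_s(0,0)=5<5.5=W'(0)$. So $b_s(0)=0$ and $\Phi_\ell(0)=5.5<r_\ell$. The long-distance market is open.

At $y=0.21$, formula \eqref{Aunif} gives $A_s(0.21,0.28)=4.72+63/64>5.704$. Convexity of $v$ and $\E\eps_s^2=4/3$ give
\begin{align*}
\E[\eps_sv(0.96-0.28\eps_s)]&\le\E\Big[\eps_s\Big(\big(1-\tfrac{\eps_s}2\big)v(0.96)+\tfrac{\eps_s}2v(0.40)\Big)\Big]\\
&=\tfrac13v(0.96)+\tfrac23v(0.40)<5.7 .
\end{align*}
Thus $b_s(0.21)>0.28$. By independence, monotonicity of $v$ on $\mathbb R$, and convexity of $v$ on $[0.40,0.96]$,
\[
\Phi_\ell(0.21)\ge\E v(0.96-0.28\eps_s)\ge v(0.68)\ge5.5+\tfrac{10}{11}(0.07)>5.56>r_\ell .
\]
By Lemma~\ref{L_test}, the market is closed.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{L_up}]
Put $y=x+\bar\eps d$, so that $A_s(y,d)=r_\ell$. The function $A_s(\cdot,d')$ is continuous because $\eps_sd'$ is atomless. We can therefore choose $y'$ with $y<y'<x+\bar\eps d'$ and $A_s(y',d')>r_\ell$.

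Choose $x_0$ with $y'-\bar\eps d'<x_0<x$. Let $\varphi$ be smooth and nonincreasing, positive on $(-\infty,x_0)$ and zero on $[x_0,\infty)$. Then $\varphi(y-\eps_sd)=0$ almost surely, while $\varphi(y'-\eps_sd')>0$ with positive probability. Define $\theta>0$ by
\[
r_\ell+\theta\,\E[\eps_s\varphi(y'-\eps_sd')]=A_s(y',d').
\]
Let $K=[k_0,k_1]$ contain in its interior all inventory levels that can result from $[y-1,y'+1]$. For $\eta\ge0$ set
\[
W'(u)=r_\ell+\theta\varphi(u)-\eta(u-k_0),\qquad u\in K .
\]

When $\eta=0$, the expression in \eqref{foc} vanishes at $(y,d)$ and at $(y',d')$. So $b_s(y)=d$ and $b_s(y')=d'$. Since $\eps_\ell>0$, we also have $\Phi_\ell(y')>r_\ell$.

The benchmark maximizers are unique, and hence continuous in $\eta$. For small $\eta>0$ we therefore still have $\Phi_\ell(y')>r_\ell$ and $y-\bar\eps b_s(y)>x_0$. The latter inequality gives
\[
\Phi_\ell(y)=r_\ell-\eta\,\E\big[\eps_\ell(y-\eps_sb_s(y)-k_0)\big]<r_\ell .
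\]
As $\Phi_\ell$ is continuous, Lemma~\ref{L_test} gives a reversal. For small $\eta>0$ we have $W''<0$ and $W'>\max\{c_h,c_p\}$ on $K$, so Lemma~\ref{L_real} supplies period $2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T_long}]
Assume $(\mathrm D_\ell)$ and (C). Let $y<y'$, $d=b_s(y)$, $d'=b_s(y')$ and $\Delta=W'(y-\eps_sd)-W'(y'-\eps_sd')$. If $\bar\eps(d'-d)\le y'-y$, then $\Delta\ge0$ almost surely. Otherwise $d'>d$, and $x=y-\bar\eps d$ satisfies $y'<x+\bar\eps d'$. By \eqref{foc}, (C) and the monotonicity of $A_s$ in its first argument,
\[
\E[\eps_sW'(y-\eps_sd)]\ge a_x(d)\ge a_x(d')\ge A_s(y',d')\ge\E[\eps_sW'(y'-\eps_sd')].
\]
In both cases $\E[\eps_s\Delta]\ge0$, so Lemma~\ref{L_cross}(i) gives $\Phi_\ell(y)\ge\Phi_\ell(y')$. The threshold follows from Lemma~\ref{L_test} and the continuity of $d_\ell^*$.

If $(\mathrm D_\ell)$ fails, apply Theorem~\ref{T_onsite}(ii). If (C) fails, then $a_x(d)<a_x(d')$ for some $x$ and some $d<d'$. Add a large constant to $R_s'$, and choose the linear term of $R_\ell$ so that $r_\ell=a_x(d)$. Assumption~\ref{A} then holds in period $1$, and Lemma~\ref{L_up} applies.
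\end{proof}

\begin{proof}[Proof of Theorem~\ref{T_margin}]
For $x<0$, the function $a_x$ equals $R_s'(d)-c_p$ when $d\le|x|/\bar\eps$. It is continuous on $[0,\bar d]$ because $\eps_s$ is atomless. For the same reason $\eps_s<\bar\eps$ almost surely, and so
\begin{equation}\label{lim}
\lim_{x\uparrow0}\E\big[\eps_sH_0'(x+(\bar\eps-\eps_s)d')\big]=c_h\qquad(d'>0).
\end{equation}

(i) Choose $d'>0$ with $R_s'(d')+c_h>r_s-c_p$. By \eqref{lim}, $a_x(d')>a_x(0)$ for $x<0$ close to zero. Thus (C) fails, and Theorem~\ref{T_long} applies.

(ii) Suppose that $d=b_s(y)>0$, and let $g(u)=W'(y-ud)$, which is nondecreasing. Write $\E[\eps_\ell\mid\eps_s]=\eps_s\rho(\eps_s)$ with $\rho$ nonincreasing, as in the proof of Lemma~\ref{L_cross}. Under the probability measure with density $\eps_s$, the variable $\rho(\eps_s)$ has mean one, and its covariance with $g(\eps_s)$ is nonpositive by Chebyshev's inequality. Together with \eqref{foc}, this gives
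\[
W'(y)\le\Phi_\ell(y)=\E[\eps_s\rho(\eps_s)g(\eps_s)]\le\E[\eps_sg(\eps_s)]\le A_s(y,d)<r_s+c_h\le r_\ell .
\]
If instead $b_s(y)=0$, then $\Phi_\ell(y)=W'(y)$. In both cases $\Phi_\ell(y)<r_\ell$ if and only if $W'(y)<r_\ell$. Since $W'$ is nonincreasing and left continuous, Lemma~\ref{L_test} gives the claim.

(iii) First let $r_s-c_p\le r_\ell<r_s+c_h$, with any revenue functions. Choose $d'>0$ with $R_s'(d')+c_h>r_\ell$. By \eqref{lim}, there is $x<0$ with $a_x(0)\le r_\ell<a_x(d')$. By continuity, $a_x(d)=r_\ell$ for some $d\in[0,d')$, and Lemma~\ref{L_up} applies.

Now let $r_\ell<r_s-c_p$. By \eqref{lim}, there is $x<0$ such that
\[
d:=|x|/\bar\eps<\bar d,\qquad h:=\E\big[\eps_sH_0'(x+(\bar\eps-\eps_s)\bar d)\big]>-c_p .
\]
Choose $R_s$ satisfying Assumption~\ref{A} with
\[
R_s'(0)=r_s,\qquad R_s'(d)=r_\ell+c_p,\qquad \max\{0,r_\ell-h\}<R_s'(\bar d)<r_\ell+c_p .
\]
This is possible because the three values are positive and strictly decreasing. Take any admissible $R_\ell$ with $R_\ell'(0)=r_\ell$. Then $a_x(d)=r_\ell<a_x(\bar d)$, and Lemma~\ref{L_up} applies again.
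\end{proof}

\begin{proof}[Proof of Theorem~\ref{T_any}]
Every closed subset of $\mathbb R$ is the zero set of a smooth nonnegative function. Let $\psi$ be such a function for $F$. Take independent noises uniform on $(0,2)$, $\bar d=4$, $W'(u)=\lambda-\theta u$ and $R_\ell'(d)=\lambda+\theta-d$. For $y\in[1,2]$ define
\begin{align*}
\hat d(y)&=y+1-\delta\psi(y),\\
g(y)&=c_p-\frac{c_h+c_p}{4}\Big(\frac{y}{\hat d(y)}\Big)^2-\theta\Big(y-\frac43\hat d(y)\Big).
\end{align*}
When $\delta=\theta=0$, we have $\hat d\,'=1$ and $g'(y)=-(c_h+c_p)y/(2(y+1)^3)<0$. Fix $\delta,\theta>0$ so small that $\hat d\,'>0$, $g'<0$ and $1<\hat d\le3$ on $[1,2]$.

Extend $g\circ\hat d^{-1}$ to a smooth function on $[0,4]$ with negative derivative, and let $R_s'$ be this function plus $\lambda$. For large $\lambda$, Assumption~\ref{A} holds and Lemma~\ref{L_real} supplies period $2$. By \eqref{Aunif},
\[
A_s(y,\hat d(y))=\lambda-\theta\Big(y-\frac43\hat d(y)\Big)=\E\big[\eps_sW'(y-\eps_s\hat d(y))\big].
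\]
Hence $b_s=\hat d$ on $[1,2]$, and
\[
\Phi_\ell(y)=\lambda-\theta\big(y-\hat d(y)\big)=r_\ell-\theta\delta\psi(y).
\]
By Lemma~\ref{L_test}, the market is closed at $y\in[1,2]$ exactly when $\psi(y)=0$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{P_band}]
Let $(d_s,d_\ell)$ be optimal at $y$. Suppose that $d_\ell>0$. Jensen's inequality conditional on $\eps_s$, together with $H(u-d_\ell)\le H(u)+c_pd_\ell$, gives
\[
V(y-d_\ell)\ge J(y-d_\ell,d_s,0)\ge V(y)-R_\ell(d_\ell)-c_pd_\ell .
\]
By concavity, $V'(y)<r_\ell+c_p$. Suppose instead that $d_\ell=0$. Lemmas~\ref{L_foc} and~\ref{L_test} and mean independence give
\[
V'(y)=\Phi_\ell(y)-\E H'(y-\eps_sd_s)\ge r_\ell-c_h .\qedhere
\]
\end{proof}

\begin{thebibliography}{99}

\bibitem{AA}
Anupindi, R., and R. Akella. 1993.
Diversification under supply uncertainty.
{\em Management Science}, 39(8):944--963.

\bibitem{CFS}
Chen, W., Feng, Q., and S. Seshadri. 2013.
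Sourcing from suppliers with random yield for price-dependent demand.
{\em Annals of Operations Research}, 208(1):557--579.

\bibitem{CFK}
Chen, W., Fleischhacker, A., and M.N. Katehakis. 2015.
Dynamic pricing in a dual market environment.
arXiv:1509.07338. Statement numbers refer to this version.

\bibitem{CSL}
Chen, X., and D. Simchi-Levi. 2004.
Coordinating inventory control and pricing strategies with random demand and fixed ordering cost: The finite horizon case.
{\em Operations Research}, 52(6):887--896.

\bibitem{DGXY}
Dong, L., Geng, X., Xiao, G., and N. Yang. 2022.
Procurement strategies with unreliable suppliers under correlated random yields.
{\em Manufacturing \& Service Operations Management}, 24(1):179--195, and online appendices.

\bibitem{EG}
Evans, L.C., and R.F. Gariepy. 1992.
{\em Measure Theory and Fine Properties of Functions}.
CRC Press.

\bibitem{FFS}
Federgruen, A., Feng, Q., and J.G. Shanthikumar. 2025.
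On the almost threshold policy for multisourcing under uncertain supplies.
{\em Operations Research}, doi:10.1287/opre.2024.1193.

\bibitem{FH}
Federgruen, A., and A. Heching. 1999.
Combined pricing and inventory control under uncertainty.
{\em Operations Research}, 47(3):454--475.

\bibitem{FY}
Federgruen, A., and N. Yang. 2011.
Procurement strategies with unreliable suppliers.
{\em Operations Research}, 59(4):1033--1039.

\bibitem{FJS}
Feng, Q., Jia, J., and J.G. Shanthikumar. 2019.
Dynamic multisourcing with dependent supplies.
{\em Management Science}, 65(6):2770--2786.

\bibitem{FS}
Feng, Q., and J.G. Shanthikumar. 2018.
Supply and demand functions in inventory models.
{\em Operations Research}, 66(1):77--91.

\bibitem{HT}
Hildreth, C., and L. Tesfatsion. 1977.
A note on dependence between a venture and a current prospect.
{\em Journal of Economic Theory}, 15:381--391.

\bibitem{K}
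Karlin, S. 1968.
{\em Total Positivity}, Vol.~I.
Stanford University Press.

\bibitem{W}
Wright, R. 1987.
Expectation dependence of random variables, with an application in portfolio theory.
{\em Theory and Decision}, 22:111--124.

\end{thebibliography}
\end{document}
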